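# A Short Stability Proof for Stochastic Predictive Control over Two Erasure Channels, with a Correction to the Stability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Chatterjee and Quevedo stated that their predictive controller keeps a Lyapunov stable, stabilizable and observable linear Gaussian system mean-square bounded, for every positive input bound and all positive success probabilities of Bernoulli sensor and control channels. We derive this conclusion from their drift condition on the applied input, over the same range of parameters, using two scalar linear inequalities. The stability constraints printed in their article are, however, not equivalent to that drift condition: we give a planar system for which the printed controller diverges. Inserting one diagonal matrix repairs the constraints and preserves convexity and global feasibility. Our proof covers the repaired controller without further restrictions. It also covers the printed controller under an explicit inequality, which holds, for instance, if the recalculation interval is one or the control channel is sufficiently reliable.

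## 1 Introduction

Bounded inputs can keep the second moment of a marginally stable linear system bounded in spite of unbounded noise [2], however small the input bound [3]. The method is to sample the system periodically, undo its rotation, and impose a constant drift towards the origin. Drift constraints of this kind have been built into predictive controllers with output feedback [4, 5] and with a lossy control channel [6]. Mishra, Chatterjee and Quevedo [1] treat noisy outputs together with losses in both channels, and a related scheme addresses reference tracking [7].

The stability theorem of [1] is obtained from nine lemmas and the moment theorem of Pemantle and Rosenthal [8], which itself rests on Burkholder's inequality; see [9] for later moment criteria. Much of the effort arises because the argument follows the *remote* estimate of the state. When a sensor outage ends, this estimate jumps by the whole error accumulated during the outage. We follow instead the estimate held *at the sensor*. Each of its rotated increments is a bounded term plus a Gaussian term, and sensor losses merely shift the threshold above which the drift acts.

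The exponential test function that we use is due to Hajek [10]. The closest use we know in bounded control is [11, Proposition 8], which assumes exact state information, perfect channels and a sufficiently large input bound; see also [12]. The sampling and rotation come from [2, 3]. Drift analysis of the Kalman estimate under perfect channels appears in [4, 5]. What we add is the treatment of sensor losses as a random threshold, controlled by the same exponential function.

This article makes three contributions.

- We prove mean-square boundedness from the drift condition of [1], for every positive input bound and all positive transmission probabilities. Only textbook properties of the Kalman filter are quoted.
- We show that [1, Theorem 8], read with its printed constraints, is false in general. Those constraints overlook that the actuator buffer makes later inputs more likely to be applied than earlier ones.
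- We give constraints that express the drift condition exactly and are feasible for all design parameters allowed in [1]. We also give a sufficient condition for the printed constraints to be valid.

Sections 2 and 3 describe the plant and the controller. Section 4 establishes feasibility, and Section 5 states the stability theorem. The counterexample is in Section 6, followed by closing comments in Section 7. The two longer proofs are in the Appendix.

### Notation

We write $v_{t:k}$ for the column formed by $v_t,\dots,v_{t+k-1}$, $v^{(j)}$ for the $j$th entry of $v$, and $M^{(j,:)}$ for the $j$th row of $M$. The largest singular value and the pseudoinverse of $M$ are $\sigma_1(M)$ and $M^\dagger$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_P^2=v^\top Pv$, and $\operatorname{sgn}$ acts entrywise. Statement and equation numbers of [1] refer to its arXiv version.

## 2 Problem Statement

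The plant is

$$
x_{t+1}=Ax_t+Bu_t^a+w_t,\qquad y_t=Cx_t+\varsigma_t, \tag{1}
$$

with $x_t\in\mathbb R^d$, $y_t\in\mathbb R^q$ and $(A,B)$ stabilizable. The applied input $u_t^a\in\mathbb R^m$ must satisfy $\|u_t^a\|_\infty\le u_{\max}$. Successful transmissions over the sensor and control channels are indicated by $s_t=1$ and $\nu_t=1$. The assumptions are those of [1].

- **(A1)** The sequences $(s_t)$ and $(\nu_t)$ are i.i.d. Bernoulli with means $p_s,p_c\in(0,1]$. They are independent of each other and of the initial state and noises.
- **(A2)** $(A,C)$ is observable.
- **(A3)** The vectors $x_0,w_0,w_1,\dots,\varsigma_0,\varsigma_1,\dots$ are independent and centered Gaussian, with covariances $\Sigma_{x_0}\succeq0$, $\Sigma_w\succeq0$ and $\Sigma_\varsigma\succ0$.
- **(A4)** $(A,\Sigma_w^{1/2})$ is controllable.
- **(A5)** Past applied inputs are known on the controller side through acknowledgements.
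- **(A6)** The eigenvalues of $A$ have modulus at most one, and those of modulus one are semisimple.

Our stability proof does not need (A4). By (A6) we may work in coordinates in which

$$
A=\begin{bmatrix}A_o&0\\0&A_s\end{bmatrix},\qquad B=\begin{bmatrix}B_o\\B_s\end{bmatrix},
$$

with $A_o\in\mathbb R^{d_o\times d_o}$ orthogonal and $A_s$ Schur stable. Superscripts $o$ and $s$ denote the corresponding parts of a vector. By stabilizability we can fix $\kappa\ge1$ such that

$$
\mathcal R_\kappa:=\begin{bmatrix}A_o^{\kappa-1}B_o&\cdots&A_oB_o&B_o\end{bmatrix}
$$

has full row rank. It need not be the least such integer. If $d_o=0$, all conditions below that involve the orthogonal part are void.

**Definition 1.** The state is *mean-square bounded* if $\sup_t\mathbb E[\|x_t\|^2\mid\mathfrak Y_0^s]<\infty$ almost surely, where $\mathfrak Y_0^s$ is the controller's initial information.

The bound must be allowed to depend on $\mathfrak Y_0^s$, as the term $t=0$ already shows. In place of [8] we use the following elementary estimate, which goes back to [10].

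**Lemma 2.** *Let $\Delta$ be a random variable and $\mathfrak F$ a $\sigma$-algebra with $\mathbb E[\mathrm e^{|\Delta|}\mid\mathfrak F]\le M$ for a constant $M$. If $a>0$ and $0<\lambda\le\min\{1,a/(2M)\}$, then*

$$
\mathbb E[\mathrm e^{\lambda\Delta}\mid\mathfrak F]\le \mathrm e^{-\lambda a/2}\quad\text{on the event }\{\mathbb E[\Delta\mid\mathfrak F]\le-a\}.
$$

*Proof.* The exponential series gives $\mathrm e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2\mathrm e^{|\Delta|}$. On the stated event the conditional expectation is therefore at most $1-\lambda a+\lambda^2M\le1-\lambda a/2\le \mathrm e^{-\lambda a/2}$. ∎

**Problem Statement 1.** Under (A1)–(A6), prove directly that the drift-constrained controller described below makes (1) mean-square bounded for all $u_{\max},p_s,p_c>0$.

## 3 Setup

The architecture in this section is taken from [1]. A policy over a horizon $N\ge\kappa$ is computed at the *optimization instants* $t=0,\kappa,2\kappa,\dots$, and its first $\kappa$ steps are used.

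### 3.1 Expected quadratic cost

Given $Q,Q_N\succeq0$ and $R\succ0$, the controller minimizes

$$
V_t=\mathbb E\Big[\sum_{k=0}^{N-1}\big(\|x_{t+k}\|_Q^2+\|u^a_{t+k}\|_R^2\big)+\|x_{t+N}\|_{Q_N}^2\Bigm|\mathfrak Y_t^s\Big], \tag{2}
$$

where $\mathfrak Y_t^s$ is its information at time $t$.

### 3.2 Kalman filter

The sensor knows the applied inputs and runs a Kalman filter with the usual deterministic gains $K_t$:

$$
\hat x_{0|-1}=0,\quad \varepsilon_t=y_t-C\hat x_{t|t-1},\quad \hat x_t=\hat x_{t|t-1}+K_t\varepsilon_t,\quad \hat x_{t+1|t}=A\hat x_t+Bu_t^a .
$$

The inputs cancel from $\varepsilon_t$ and from $e_t:=x_t-\hat x_t$. These are thus the same linear functions of the initial state and noises as in the uncontrolled system. We use two standard facts [13].

1. The innovations $\varepsilon_t$ are independent centered Gaussian vectors. The error $e_t$ is centered and independent of $\varepsilon_0,\dots,\varepsilon_t$.
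2. Under (A2), $\rho:=\sup_t\mathbb E\|x_t-\hat x_{t|t-1}\|^2$ is finite. Indeed, the Kalman predictor does at least as well as any stable fixed-gain observer.

Put $\hat w_t:=K_{t+1}\varepsilon_{t+1}$. Since $x_t-\hat x_{t|t-1}=e_t+K_t\varepsilon_t$ is a sum of independent centered terms,

$$
\hat x_{t+1}=A\hat x_t+Bu_t^a+\hat w_t,\qquad \mathbb E\|\hat w_t\|^2\le\rho,\qquad \mathbb E\|e_t\|^2\le\rho. \tag{3}
$$

### 3.3 Remote estimator

The sensor transmits $(\hat x_t,y_t)$. Hence $\mathfrak Y_t^s$ is generated by $(s_i,s_i\hat x_i,s_iy_i,u^a_{i-1})$ for $0\le i\le t$. Starting from $\tilde x_{-1}=0$ and $u^a_{-1}=0$, the controller computes

$$
\tilde x_t=s_t\hat x_t+(1-s_t)(A\tilde x_{t-1}+Bu^a_{t-1}). \tag{4}
$$

For the analysis we use the filtration

$$
\mathfrak F_t:=\sigma(\varepsilon_0,\dots,\varepsilon_t,\ s_0,\dots,s_t,\ \nu_0,\dots,\nu_{t-1}).
$$

Under the causal policies below, induction shows that $\hat x_t,y_t,\tilde x_t,u^a_{t-1}$ are $\mathfrak F_t$-measurable, so $\mathfrak Y_t^s\subset\mathfrak F_t$. The variables $\varepsilon_{i+1},s_{i+1},\nu_i$ with $i\ge t$ are independent of one another and of $\mathfrak F_t$. The error $e_t$ is also independent of $\mathfrak F_t$.

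### 3.4 Feedback policy

The received residual is $\tilde{\mathcal I}_t:=s_t(y_t-C\hat x_t)=s_t(I-CK_t)\varepsilon_t$. Fix odd measurable maps $\psi_i:\mathbb R^q\to\mathbb R^q$ whose entries are bounded in modulus by $\psi_{\max}>0$. At an optimization instant $t$, the commands are parametrized as

$$
u_{t+\ell}=\eta_{t+\ell}+\sum_{i=0}^{\ell}\theta_{\ell,t+i}\,\psi_i(\tilde{\mathcal I}_{t+i}),\qquad 0\le\ell<N.
$$

The offsets $\boldsymbol\eta_t=\eta_{t:N}$ and the block lower triangular matrix $\boldsymbol\Theta_t=(\theta_{\ell,t+i})$ are chosen $\mathfrak Y_t^s$-measurably, subject to

$$
|\boldsymbol\eta_t^{(i)}|+\psi_{\max}\|\boldsymbol\Theta_t^{(i,:)}\|_1\le u_{\max},\qquad 1\le i\le Nm. \tag{5}
$$

### 3.5 Transmission protocol

The actuator has a buffer, which is cleared at each optimization instant. The first packet to arrive afterwards fills it with the remaining offsets. A command that arrives is applied. A lost command is replaced by its stored offset, or by zero if the buffer is empty. With $g_{t+\ell}:=\max\{\nu_t,\dots,\nu_{t+\ell}\}$, this means

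$$
u^a_{t+\ell}=g_{t+\ell}\,\eta_{t+\ell}+\nu_{t+\ell}\sum_{i=0}^{\ell}\theta_{\ell,t+i}\,\psi_i(\tilde{\mathcal I}_{t+i}),\qquad 0\le\ell<\kappa, \tag{6}
$$

as in [1, (16)]. By (5), $\|u^a_{t+\ell}\|_\infty\le u_{\max}$. In the prediction (2), steps with $\ell\ge\kappa$ are treated as lossless.

Let $f_t$ be the column formed by $\theta_{\ell,t}\psi_0(\tilde{\mathcal I}_t)$, $0\le\ell<\kappa$, and set

$$
\mu_\ell:=1-(1-p_c)^{\ell+1},\qquad \Lambda:=p_c^{-1}\operatorname{diag}(\mu_0I_m,\dots,\mu_{\kappa-1}I_m)\succeq I.
$$

**Lemma 3.** *At every optimization instant,*

$$
\bar u_t:=\mathbb E[u^a_{t:\kappa}\mid\mathfrak F_t]=p_c(\Lambda\eta_{t:\kappa}+f_t)=\mathbb E[u^a_{t:\kappa}\mid\mathfrak Y^s_t].
$$

*Proof.* For $i\ge1$, the vector $\tilde{\mathcal I}_{t+i}$ is symmetric and independent of $(\mathfrak F_t,\nu_{t+\ell})$. As $\psi_i$ is odd, the corresponding term of (6) has conditional mean zero. The factors $g_{t+\ell}$ and $\nu_{t+\ell}$ are independent of $\mathfrak F_t$, with means $\mu_\ell$ and $p_c$. The resulting expression is $\mathfrak Y_t^s$-measurable, which gives the last equality. ∎

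## 4 Tractability

Let $z_t:=(A_o^t)^\top\tilde x_t^o$. As in [1], choose

$$
r>0,\qquad 0<\zeta\le\frac{u_{\max}}{\sqrt{d_o}\,\sigma_1(\mathcal R_\kappa^\dagger)}. \tag{7}
$$

For $L\in\{I,\Lambda\}$ and $1\le j\le d_o$, consider the stability constraints

$$
\operatorname{sgn}(z_t^{(j)})\Big((A_o^{t+\kappa})^\top\mathcal R_\kappa(L\eta_{t:\kappa}+f_t)\Big)^{(j)}\le-\zeta\quad\text{whenever }|z_t^{(j)}|>r. \tag{8}
$$

Let $\mathsf P(L)$ be the program that minimizes (2) subject to (5) and (8), with ties broken measurably. The program printed in [1, Theorem 8 and (28)] is $\mathsf P(I)$. The repaired program is $\mathsf P(\Lambda)$. They coincide if $\kappa=1$ or $p_c=1$.

**Proposition 4.** *Under (7), both are convex quadratic programs and have a solution for every value of the data.*

*Proof.* The residuals do not depend on the inputs. Hence the predicted states and inputs are affine in $(\boldsymbol\eta_t,\boldsymbol\Theta_t)$, and (2) is convex quadratic. The constraints define a compact polyhedron. To find a point in it, set the gains and the last $N-\kappa$ offsets to zero, and take

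$$
\eta_{t:\kappa}=-\zeta L^{-1}\mathcal R_\kappa^\dagger A_o^{t+\kappa}\operatorname{sgn}(z_t).
$$

Then (8) holds with equality. Since $\sigma_1(L^{-1})\le1$, we have $\|\eta_{t:\kappa}\|\le\zeta\sigma_1(\mathcal R_\kappa^\dagger)\sqrt{d_o}\le u_{\max}$, which gives (5). ∎

## 5 Stability

The purpose of (8) is to ensure, for a constant $a>0$, every optimization instant $t$ and every $j$, that

$$
\operatorname{sgn}(z_t^{(j)})\Big((A_o^{t+\kappa})^\top\mathcal R_\kappa\bar u_t\Big)^{(j)}\le-a\quad\text{whenever }|z_t^{(j)}|>r. \tag{9}
$$

This is the drift condition [1, (25a)–(25b)], written in terms of the applied input as in the proof of [1, Lemma 7]. Let $b:=\sqrt m\,\sigma_1(B_o)u_{\max}$, so that $\|B_ou\|\le b$ for every admissible input $u$.

**Lemma 5.** *For $L=\Lambda$, (8) is equivalent to (9) with $a=p_c\zeta$. For $L=I$, (5) and (8) imply (9) whenever*

$$
a:=p_c\zeta-(1-p_c)(\kappa-1)b>0. \tag{10}
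$$

*Proof.* The first claim follows from Lemma 3. The second follows from Lemma 3 and

$$
\|p_c\mathcal R_\kappa(\Lambda-I)\eta_{t:\kappa}\|\le\sum_{\ell=1}^{\kappa-1}(\mu_\ell-p_c)\|B_o\eta_{t+\ell}\|\le(1-p_c)(\kappa-1)b.\qquad∎
$$

**Theorem 6.** *Assume (A1)–(A6), and let $u_{\max},r>0$ and $p_s,p_c\in(0,1]$ be arbitrary. Suppose that the policies satisfy (5) and (9), with a fixed $a>0$, at all optimization instants. Then there is a constant $c$ such that*

$$
\sup_{t\ge0}\mathbb E[\|x_t\|^2\mid\mathfrak F_0]\le c\,\mathrm e^{\|\hat x_0\|}. \tag{11}
$$

*Consequently the state is mean-square bounded, and $\sup_t\mathbb E\|x_t\|^2<\infty$. In particular, for any cost weights, any $N\ge\kappa$ and any $r,\zeta$ as in (7), these conclusions hold*

1. *for the controller that successively solves $\mathsf P(\Lambda)$;*
2. *for the controller that successively solves $\mathsf P(I)$, provided (10) holds.*

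The proof is in the Appendix. Its core consists of the two inequalities (14) and (15).

**Remark 1.** The last step in the proof of [1, Lemma 7] passes between (9) and the printed constraints by using $\mathbb E[u^a_{t:\kappa}]\ge p_c\mathbb E[u_{t:\kappa}]$. This inequality can fail for negative offsets. Moreover, entrywise inequalities need not survive multiplication by $(A_o^{t+\kappa})^\top\mathcal R_\kappa$. The next section shows that no other argument can close this gap.

## 6 A Counterexample

Take $d=q=2$, $m=1$, $N=\kappa=2$ and

$$
\begin{gathered}
A=A_o=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}9\\8\end{bmatrix},\quad C=\Sigma_{x_0}=\Sigma_w=\Sigma_\varsigma=I_2,\\
u_{\max}=1,\quad p_s=1,\quad p_c=\tfrac12,\\
Q=10I_2,\quad R=1,\quad Q_N=hh^\top,\quad h=(2,-3)^\top .
\end{gathered}\tag{12}
$$

All assumptions of Section 2 hold, and the reachability index is $2$. The matrix $\mathcal R_2=\begin{bmatrix}8&9\\9&8\end{bmatrix}$ has singular values $17$ and $1$, so (7) allows $0<\zeta\le1/\sqrt2$.

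The mechanism is visible in the policy $\boldsymbol\eta_t=(-1,\tfrac45)^\top$, $\boldsymbol\Theta_t=0$. Since $\mu_0=\tfrac12$ and $\mu_1=\tfrac34$, it has $\bar u_t=(-\tfrac12,\tfrac35)^\top$. Thus

$$
\mathcal R_2\boldsymbol\eta_t=(-0.8,\,-2.6)^\top,\qquad \mathcal R_2\bar u_t=(1.4,\,0.3)^\top .
$$

In the positive quadrant this policy satisfies the printed constraints, yet both coordinates drift outwards. With the weights in (12), the optimal policy also drifts outwards in an unbounded region.

**Proposition 7.** *For the data (12), take any $r,\zeta$ as in (7), any maps $\psi_i$ as in Section 3.4, and any measurable choice of minimizers of $\mathsf P(I)$. Then*

$$
\mathbb E[\|x_{2k}\|^2\mid\mathfrak Y_0^s]\to\infty\quad\text{as }k\to\infty
$$

*on an event of positive probability. In particular, the state is not mean-square bounded.*

This is proved in the Appendix. For the same data, $\mathsf P(\Lambda)$ gives mean-square boundedness by Theorem 6.

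## 7 Epilogue

Seen from the sensor, the closed loop has light-tailed increments and an inward drift beyond a random threshold. This reduces the stability guarantee sought in [1] to two scalar recursions, provided the drift is imposed on the mean *applied* input. Imposing it on the commanded input can fail when a buffer is present. Correlated losses, which [1] examines by simulation, are not treated here and are a natural next case for the argument.

## A Appendix

Throughout, $\mathbb E_0:=\mathbb E[\,\cdot\mid\mathfrak F_0]$.

### Proof of Theorem 6

Let $v$ be a standard basis vector of $\mathbb R^{d_o}$ or its negative. With the unit vectors $v_t:=A_o^tv$, define

$$
X_t:=v_t^\top\hat x_t^o,\qquad Y_t:=v_t^\top(\hat x_t^o-\tilde x_t^o),\qquad W_t:=v_{t+1}^\top\hat w_t^o .
$$

The $W_t$ are independent centered Gaussian variables with variance at most $\rho$. Since $v_{t+1}^\top A_o=v_t^\top$, equations (3) and (4) give

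$$
\begin{aligned}
Y_{t+1}&=(1-s_{t+1})(Y_t+W_t),\\
\Delta_t:=X_{t+\kappa}-X_t&=v_{t+\kappa}^\top\mathcal R_\kappa u^a_{t:\kappa}+\sum_{\ell=0}^{\kappa-1}W_{t+\ell}.
\end{aligned}\tag{13}
$$

The input term has modulus at most $\kappa b$, and the Gaussian sum is independent of $\mathfrak F_t$. Hence

$$
\mathbb E[\mathrm e^{|\Delta_t|}\mid\mathfrak F_t]\le M:=2\mathrm e^{\kappa b+\kappa\rho/2}.
$$

Because $p_s>0$, we can choose $0<\lambda\le\min\{1,a/(2M)\}$ with $\alpha:=(1-p_s)\mathrm e^{\lambda^2\rho/2}<1$. Put $\beta:=\mathrm e^{-\lambda a/2}<1$.

*The two recursions.* As $s_{t+1}$, $W_t$ and $\mathfrak F_t$ are independent, the first line of (13) yields, for all $t$,

$$
\mathbb E_0\mathrm e^{\lambda Y_{t+1}}\le p_s+\alpha\,\mathbb E_0\mathrm e^{\lambda Y_t}. \tag{14}
$$

Now let $t$ be an optimization instant. Since $X_t-Y_t=v^\top z_t$, condition (9) gives $\mathbb E[\Delta_t\mid\mathfrak F_t]\le-a$ on the $\mathfrak F_t$-measurable event $\{X_t>r+Y_t\}$. Apply Lemma 2 on this event. On its complement, use $\mathrm e^{\lambda X_t}\le \mathrm e^{\lambda(r+Y_t)}$ and $\mathbb E[\mathrm e^{\lambda\Delta_t}\mid\mathfrak F_t]\le M$. Together these give

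$$
\mathbb E_0\mathrm e^{\lambda X_{t+\kappa}}\le\beta\,\mathbb E_0\mathrm e^{\lambda X_t}+M\mathrm e^{\lambda r}\,\mathbb E_0\mathrm e^{\lambda Y_t}. \tag{15}
$$

Let $H:=\mathrm e^{\|\hat x_0\|}\ge1$. It bounds both $\mathrm e^{\lambda X_0}$ and $\mathrm e^{\lambda Y_0}$, since $Y_0=(1-s_0)X_0$. Induction in (14), and then in (15), shows that for all $t$ and $k$,

$$
\mathbb E_0\mathrm e^{\lambda Y_t}\le\frac H{1-\alpha},\qquad \mathbb E_0\mathrm e^{\lambda X_{k\kappa}}\le c_1H,\qquad c_1:=\frac{M\mathrm e^{\lambda r}}{(1-\alpha)(1-\beta)}.
$$

Sum the second bound over the $2d_o$ choices of $v$. Using $y^2\le \mathrm e^y+\mathrm e^{-y}$ and the orthogonality of $A_o$, we obtain

$$
\mathbb E_0\|\hat x^o_{k\kappa}\|^2\le2d_oc_1\lambda^{-2}H. \tag{16}
$$

*The remaining terms.* Write $\|\cdot\|_*:=(\mathbb E_0\|\cdot\|^2)^{1/2}$. By (3),

$$
\|Bu_t^a+\hat w_t\|_*\le c_2:=\sqrt m\,\sigma_1(B)u_{\max}+\sqrt\rho .
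$$

The triangle inequality then gives, for $0\le\ell<\kappa$ and all $k,t$,

$$
\|\hat x^o_{k\kappa+\ell}\|_*\le\|\hat x^o_{k\kappa}\|_*+\kappa c_2,\qquad \|\hat x_t^s\|_*\le(\|\hat x_0\|+c_2)\sum_{i\ge0}\sigma_1(A_s^i).
$$

The series converges because $A_s$ is Schur stable. Also $\|x_t-\hat x_t\|_*\le\sqrt\rho$, since $e_t$ is independent of $\mathfrak F_0$. With (16) and $\|\hat x_0\|^2\le2H$, these bounds prove (11).

Finally, $\mathbb EH<\infty$ because $\hat x_0$ is Gaussian. Taking expectations in (11), either given $\mathfrak Y_0^s\subset\mathfrak F_0$ or unconditionally, gives the two boundedness assertions. Items 1 and 2 follow from Proposition 4 and Lemma 5. ∎

### Proof of Proposition 7

Let $t$ be even. Since $p_s=1$ and $A^2=I$, we have $z_t=\tilde x_t=\hat x_t$. We use the coordinates $\xi_t:=h^\top\hat x_t$ and $\omega_t:=\hat x_t^{(2)}$.

*The cost far from the origin.* Write $x_{t+k}=A^k\hat x_t+n_k$, where $n_0=e_t$ and $n_{k+1}=An_k+Bu^a_{t+k}+w_{t+k}$. Given $\mathfrak Y_t^s$, the vectors $n_0,n_1,n_2$ have means $0$, $B\bar u_t^{(1)}$ and $\mathcal R_2\bar u_t$. Their conditional second moments are bounded uniformly over time, data and policies satisfying (5).

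We have $(A\hat x_t)^\top B=4\xi_t+21\omega_t$ and $h^\top\mathcal R_2=(-11,-6)$. Expanding (2) therefore gives

$$
\tfrac12V_t=10\|\hat x_t\|^2+\tfrac12\xi_t^2+(29\xi_t+210\omega_t)\,\bar u_t^{(1)}-6\xi_t\,\bar u_t^{(2)}+T_t, \tag{17}
$$

where $0\le T_t\le c_3$ for a deterministic constant $c_3$.

*The optimal policy drifts outwards.* Put $\Gamma:=\max\{r,10c_3\}$ and suppose $\xi_t,\omega_t>\Gamma$. Then both entries of $\hat x_t$ exceed $r$, since $\hat x_t^{(1)}=(\xi_t+3\omega_t)/2$. The policy displayed in Section 6 is therefore feasible for $\mathsf P(I)$, because $\zeta\le1/\sqrt2<0.8$.

Write the mean applied input of a minimizer as

$$
\bar u_t=(-\tfrac12+\delta_1,\ \tfrac35+\delta_2)^\top .
$$

By (5) and Lemma 3, $|\bar u_t^{(1)}|\le\frac12$ and $|\bar u_t^{(2)}|\le\frac34$. Thus $\delta_1\ge0$ and $\delta_2\le\frac3{20}$. Comparing the two policies in (17) gives

$$
(29\xi_t+210\omega_t)\delta_1-6\xi_t\delta_2\le c_3,\qquad\text{so}\qquad 29\delta_1-6\delta_2\le\tfrac1{10}.
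$$

It follows that $\delta_1\le\frac1{29}$ and $\delta_2\ge-\frac1{60}$. As $\mathbb E[\hat x_{t+2}-\hat x_t\mid\mathfrak F_t]=\mathcal R_2\bar u_t$, on the event $\{\xi_t,\omega_t>\Gamma\}$ we get

$$
\begin{aligned}
\mathbb E[\xi_{t+2}-\xi_t\mid\mathfrak F_t]&=\tfrac{19}{10}-11\delta_1-6\delta_2\ge\tfrac{18}{29},\\
\mathbb E[\omega_{t+2}-\omega_t\mid\mathfrak F_t]&=\tfrac3{10}+9\delta_1+8\delta_2\ge\tfrac16 .
\end{aligned}
$$

*Escape.* Each of these increments is a bounded term plus a centered Gaussian term of bounded variance that is independent of $\mathfrak F_t$. Apply Lemma 2 to their negatives, with $a=\frac16$. This gives $\lambda>0$ and $\beta\in(0,1)$ such that

$$
U_k:=\mathrm e^{\lambda(\Gamma-\xi_{2k})}+\mathrm e^{\lambda(\Gamma-\omega_{2k})}
$$

satisfies $\mathbb E[U_{k+1}\mid\mathfrak F_{2k}]\le\beta U_k$ on $\{U_k<1\}$, since $U_k<1$ forces $\xi_{2k},\omega_{2k}>\Gamma$.

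Let $J_k$ be the indicator that $U_i<1$ for all $i<k$, with $J_0=1$. Then $J_{k+1}$ is $\mathfrak F_{2k}$-measurable, and $\mathbb E_0[J_{k+1}U_{k+1}]\le\beta\,\mathbb E_0[J_kU_k]$. Hence $S:=\sum_{k\ge0}J_kU_k$ satisfies

$$
\mathbb E_0S\le\frac{U_0}{1-\beta}.
$$

The event $G:=\{U_0\le(1-\beta)/2\}$ has positive probability, because $\hat x_0=y_0/2$ is a nondegenerate Gaussian vector. On $G$, Markov's inequality gives $\mathbb P(S<1\mid\mathfrak F_0)\ge\frac12$. If $S<1$, induction shows that every $J_k$ equals one. Then $U_k\to0$, and so $\|\hat x_{2k}\|\to\infty$.

By the conditional Fatou lemma, $\mathbb E_0\|\hat x_{2k}\|^2\to\infty$ almost surely on $G$. Since $e_t$ is centered and independent of $\mathfrak F_t$, we have $\mathbb E_0\|x_t\|^2\ge\mathbb E_0\|\hat x_t\|^2$. Lastly, $\mathfrak Y_0^s$ and $\mathfrak F_0$ both equal $\sigma(y_0)$ up to null sets, which completes the proof. ∎
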